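# MINIMUM COST MULTIFLOWS VIA ORDINARY CIRCULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected graph with a set of terminals and with nonnegative integer capacities and costs on the edges. We seek a multiflow joining arbitrary pairs of distinct terminals whose value is maximum and whose cost is minimum subject to that. Goldberg and Karzanov proved that a half-integral optimal solution can be found by purely combinatorial means in polynomial time. They gave one algorithm whose running time is logarithmic in the capacities and another whose running time is logarithmic in the costs.

We give a short proof of their theorem. A single algorithm meets both bounds, because it is strongly polynomial. It adds a common surcharge to all edge costs and brings the surcharge down to zero, solving one ordinary minimum cost circulation problem at each iteration.

## 1. Introduction

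Let $G$ be an undirected loopless graph with vertex set $VG$ and edge set $EG$; parallel edges are allowed. We are given a set $T\subseteq VG$ of *terminals*, *capacities* $c:EG\to\mathbb Z_+$ and *costs* $a:EG\to\mathbb Z_+$. Put $n:=|VG|$, $m:=|EG|$ and $k:=|T|$.

A *$T$-path* is a simple path between two distinct terminals. A *multiflow* $f$ gives nonnegative weights $f(P)$ to the $T$-paths so that the load $\zeta^f(e):=\sum_{P\ni e}f(P)$ of each edge $e$ is at most $c(e)$. Its *value* is $v_f:=\sum_P f(P)$ and its *cost* is $a_f:=\sum_e a(e)\zeta^f(e)$. It is *half-integral* if $2f$ is integral. Our problem is:

(1.1) *among the multiflows of maximum value, find one of minimum cost.*

As in earlier work, we approach it through a problem with a parameter:

(1.2) *given $p\in\mathbb Q_+$, find a multiflow $f$ maximizing $pv_f-a_f$.*

Karzanov [Ka1] showed that both problems have half-integral optimal solutions and gave a pseudo-polynomial algorithm. In [Ka2] he obtained a strongly polynomial algorithm that calls a general linear programming method. Goldberg and Karzanov removed the need for such a method.

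**Theorem 1** [GK1, GK2]. *A half-integral optimal solution to* (1.1) *can be found by a purely combinatorial algorithm in time $O(P_1\log(c(EG)+1))$, and also in time $O(P_2\log(a(EG)+1))$, where $P_1$ and $P_2$ are polynomials in the size of $G$.*

(Here $c(EG)$ and $a(EG)$ are the total capacity and cost, and the logarithms are read as at least 1.) The proof in [GK1] develops a theory of forks and self-intersecting augmenting paths and then builds two scaling algorithms on it.

Hirai [Hi] later found a simpler combinatorial algorithm, which uses $O(n\log(nAC))$ maximum flow computations, where $A=\max a$ and $C=c(EG)$. Its analysis rests on a theory of discrete convex functions on products of trees: $k$-submodular minimization by cuts, a geodesic property of steepest descent, persistency, and proximity. Hirai noted that no purely combinatorial strongly polynomial algorithm was known, and we know of none published since.

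We prove the following statement. It contains both bounds of Theorem 1, since its operation count depends on neither $c$ nor $a$.

**Theorem 2.** *A half-integral optimal solution to* (1.1)*, or to* (1.2)*, can be found by a purely combinatorial strongly polynomial algorithm. The algorithm makes $O(nkm\log^2(nm))$ iterations. Each consists of one minimum cost circulation computation, in a digraph with $2nk+1$ nodes and $O(m+nk^2)$ arcs, and $O(n^3(n+m))$ further operations. The multiflow is then read off one more circulation.*

The proof uses only classical facts on circulations and shortest paths. In particular, it does not assume half-integrality. We make no attempt to optimize the polynomial, and we do not treat the more general node-demand problem of [Hi].

The idea is as follows. A dual solution places the vertices on a star with one leg for each terminal. What separates this from the dual of a flow problem is that vertices near the center can change legs. But if every edge costs at least $t$, an edge with both ends well within distance $t$ of the center contributes nothing to the dual objective. As a result, one circulation problem accounts for the dual in a neighborhood of radius $t/4$ (Lemma 3.2). We therefore work with the costs $a+t$, and let $t$ decrease geometrically so that the optimum stays in this neighborhood at each step.

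Several ingredients are borrowed.

- Problem (1.2) and the double covering method are due to Karzanov [Ka1, Ka2]; see also [GK1, Section 6].
- The dual problem on a star is as in [Hi], and the use of one copy of each vertex per leg resembles the cut construction of [IWY].
- Statement 2.1 is a proximity bound of a well-known kind [Ta, CGST]. Sensitivity to costs also drives the multiflow algorithm of [HI].
- Statement 4.2 uses the standard doubling of two-variable inequalities (cf. [HMNT]) and is modeled on the use of minimum mean cycles in [GT].
- The count in Lemma 4.3 is a variant of a lemma of Goemans reported by Radzik [Ra].

What we add is Lemma 3.2 and the algorithm built around it.

Section 2 sets up duality for multiflows and for circulations, Section 3 connects the two, and Section 4 gives the algorithm. We assume $k\ge2$, $m\ge1$ and $p>0$, since otherwise the zero multiflow is optimal. We write $[\xi]_+$ for $\max\{\xi,0\}$ and $\|\cdot\|$ for the maximum norm.

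## 2. Duality and potentials

Glue half-lines $L_s$ $(s\in T)$, called *legs*, at their origins. The result is the *star*, and the common origin is its *center*. Let $d$ be the path metric of the star, and let $|\xi|$ be the distance of a point $\xi$ from the center. For $s\in T$ put $\xi^s:=|\xi|$ if $\xi\in L_s$, and $\xi^s:=-|\xi|$ otherwise. Then

$$d(\xi,\eta)=|\xi^s-\eta^s|\qquad\text{whenever }\xi\in L_s. \tag{2.1}$$

A *placement* $x$ assigns a point $x_v$ of the star to each vertex $v$, so that $x_s\in L_s$ and $|x_s|\ge p/2$ for every terminal $s$. For a cost function $b:EG\to\mathbb Q_+$ define

$$F_b(x):=\sum_{e=uv\in EG}c(e)\,[\,d(x_u,x_v)-b(e)\,]_+ .$$

We call $x$ *optimal for $b$* if it minimizes $F_b$. Distinct terminals are placed at distance at least $p$, so the numbers $d(x_u,x_v)$ sum to at least $p$ along any $T$-path. Hence every multiflow $f$ satisfies

$$pv_f-b_f\;\le\;\sum_{e=uv}\zeta^f(e)\,\bigl(d(x_u,x_v)-b(e)\bigr)\;\le\;F_b(x). \tag{2.2}$$

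Next we recall duality for circulations. Let $D$ be a digraph with a root $o$ and $N$ other nodes. Its arcs $\alpha$ have capacities $c(\alpha)\in\mathbb Z_+\cup\{\infty\}$ and costs $w(\alpha)\in\mathbb Q$. A *potential* is a real function $\pi$ on the nodes with $\pi(o)=0$. The *gain* of an arc $\alpha=(i,j)$ is $\sigma_\alpha:=\pi(i)-\pi(j)-w(\alpha)$. Put

$$\Psi_w(\pi):=\sum_\alpha c(\alpha)\,[\sigma_\alpha]_+\qquad(\text{with }\infty\cdot0=0).$$

This is a convex function of $\pi$ with values in $[0,\infty]$. Any circulation $g$ with $0\le g\le c$ satisfies $-w\cdot g=\sum_\alpha g(\alpha)\sigma_\alpha\le\Psi_w(\pi)$. Equality holds if and only if

(2.3) $g(\alpha)=c(\alpha)$ on the arcs of positive gain, and $g(\alpha)=0$ on the arcs of negative gain.

We use the following classical theorem [Ta, Or].

(2.4) *If $\Psi_w$ is finite somewhere, then there are an integral circulation $g$ with $0\le g\le c$ and a potential $\pi$ such that $-w\cdot g=\Psi_w(\pi)$. They can be found by a purely combinatorial strongly polynomial algorithm.*

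By a *circulation computation* we mean finding such a pair. A potential at which $\Psi_w$ is finite and minimum is called *optimal for $w$*. Thus every optimal potential satisfies (2.3) with every minimum cost circulation.

**Statement 2.1.** *Let $\pi$ and $\pi'$ be optimal potentials for $w$ and $w'$, respectively, where $\|w'-w\|\le\Delta$. Then by sorting one can construct a potential $\pi''$ that is optimal for $w'$ and satisfies $\|\pi''-\pi\|\le N\Delta$.*

*Proof.* Put $h:=\pi'-\pi$ and order the nodes so that $h(i_0)\le\dots\le h(i_N)$. Shrink the large gaps: define $\bar h$ by $\bar h(o)=0$ and

$$\bar h(i_l)-\bar h(i_{l-1})=\min\{\Delta,\;h(i_l)-h(i_{l-1})\}\qquad(l=1,\dots,N).$$

Then $\|\bar h\|\le N\Delta$. We show that $\pi'':=\pi+\bar h$ is optimal for $w'$.

For an arc $\alpha=(i,j)$ put $\mu:=h(i)-h(j)$, $\lambda:=\bar h(i)-\bar h(j)$ and $\eta:=w'(\alpha)-w(\alpha)$. Either $\lambda=\mu$, or $\Delta\le\lambda\le\mu$, or $\mu\le\lambda\le-\Delta$. Since $|\eta|\le\Delta$, in each case $\lambda-\eta$ lies between $0$ and $\mu-\eta$.

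The gains of $\alpha$ for $(\pi,w)$ and $(\pi',w')$ are $\sigma$ and $\sigma+\mu-\eta$, say. Its gains for $(\pi'',w')$ and $(\pi'-\bar h,w)$ are then $\sigma+\lambda-\eta$ and $\sigma+\mu-\lambda$. The second pair has the same sum as the first and lies between its members. By convexity, summing over the arcs,

$$\Psi_{w'}(\pi'')+\Psi_w(\pi'-\bar h)\le\Psi_w(\pi)+\Psi_{w'}(\pi').$$

As $\Psi_w(\pi'-\bar h)\ge\Psi_w(\pi)$, we get $\Psi_{w'}(\pi'')\le\Psi_{w'}(\pi')$. •

## 3. Double covering digraphs

A *frame* of a placement $x$ consists of a terminal $\ell(v)$ with $x_v\in L_{\ell(v)}$ for each vertex $v$, and an orientation $(u,v)$ of each edge such that $|x_u|\ge|x_v|$. Ties are broken arbitrarily.

A frame determines a digraph $D$. Its nodes are the root $o$ and the $N=2nk$ nodes $(v,s)^+$ and $(v,s)^-$, for $v\in VG$ and $s\in T$. Its arcs, with their costs for a given $b$, are:

(3.1)

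- (i) for each oriented edge $e=(u,v)$, with $s=\ell(u)$, the two arcs $(u,s)^+\to(v,s)^+$ and $(v,s)^-\to(u,s)^-$, of capacity $c(e)$ and cost $b(e)$;
- (ii) for each vertex $v$ and distinct $s,s'\in T$, the arc $(v,s)^+\to(v,s')^-$, of capacity $\infty$ and cost $0$;
- (iii) for each $s\in T$, the arcs $o\to(s,s)^+$ and $(s,s)^-\to o$, of capacity $\infty$ and cost $-p/2$.

We write $\Psi_b$ for the function $\Psi$ with these costs, and speak of potentials optimal for $b$.

The placement $x$ gives the potential $\pi_x((v,s)^\pm):=\pm x_v^s$. By (2.1) and the choice of orientation, its gains are:

(3.2)

- (i) $d(x_u,x_v)-b(e)$ on both arcs of type (i);
- (ii) $0$ on an arc of type (ii) if $\ell(v)\in\{s,s'\}$, and $-2|x_v|$ otherwise;
- (iii) $p/2-|x_s|$ on both arcs of type (iii).

Consequently,

$$\Psi_b(\pi_x)=2F_b(x). \tag{3.3}$$

**Statement 3.1.** *Let $D$ be the digraph of any frame, and let $\pi$ be a potential on $D$ that is optimal for $b\ge0$. Suppose that a placement $z$ satisfies $2F_b(z)\le\Psi_b(\pi)$. Then $z$ is optimal for $b$, and an integral minimum cost circulation in $D$ yields a half-integral multiflow maximizing $pv_f-b_f$.*

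*Proof.* Decompose the circulation, whose cost is $-\Psi_b(\pi)$, into simple cycles with positive integer weights, using at most as many cycles as there are arcs. Discard the cycles avoiding $o$; their costs are nonnegative.

A remaining cycle enters some $(s,s)^+$ from $o$ and runs through nodes $(\cdot,s)^+$. It then takes one arc of type (ii), runs through nodes $(\cdot,s')^-$ with $s'\ne s$, and returns to $o$ from $(s',s')^-$. Its arcs of type (i) therefore trace a walk from $s$ to $s'$ in $G$. This walk contains a $T$-path $P$, and the cycle costs at least $\sum_{e\in P}b(e)-p$. Add half the weight of the cycle to $f(P)$.

Each edge $e$ has just two arcs in $D$, both of capacity $c(e)$. So $f$ is a half-integral multiflow, and $pv_f-b_f\ge\frac12\Psi_b(\pi)\ge F_b(z)$. By (2.2), both $f$ and $z$ are optimal. •

The next lemma is the heart of the proof. It turns any potential close to $\pi_x$ back into a placement, at no loss.

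**Lemma 3.2.** *Let $D$ be the digraph of a frame of $x$, and let $b(e)\ge4\delta>0$ for all edges $e$. Given a potential $\pi$ with $\|\pi-\pi_x\|\le\delta$ and $\Psi_b(\pi)<\infty$, one can construct a placement $z$ with $2F_b(z)\le\Psi_b(\pi)$.*

*Proof.* Put $y(v,s):=\frac12\bigl(\pi((v,s)^+)-\pi((v,s)^-)\bigr)$. Then $|y(v,s)-x_v^s|\le\delta$. The arcs of types (ii) and (iii) have nonpositive gains, so

$$y(v,s)+y(v,s')\le0\quad(s\ne s'),\qquad y(s,s)\ge p/2 .$$

In particular, for each $v$ at most one $y(v,s)$ is positive. If there is one, let $z_v$ be the point of $L_s$ at distance $y(v,s)$ from the center. Otherwise let $z_v$ be the center. Then $z$ is a placement, and for all $v$ and $s$,

$$z_v^s\ge y(v,s),\quad\text{with equality if }z_v^s>0. \tag{3.4}$$

Consider an oriented edge $e=(u,v)$, and let $s=\ell(u)$. We claim that

$$d(z_u,z_v)\le\max\{4\delta,\;y(u,s)-y(v,s)\}. \tag{3.5}$$

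*Case 1: $|x_u|\le\delta$.* Then $|x_v|\le\delta$ too. Hence $|z_u|,|z_v|\le2\delta$, and $d(z_u,z_v)\le4\delta$.

*Case 2: $|x_u|>\delta$.* Then $y(u,s)>0$, so $z_u\in L_s$, and (2.1) gives $d(z_u,z_v)=|y(u,s)-z_v^s|$. If $z_v^s\le y(u,s)$, this is at most $y(u,s)-y(v,s)$ by (3.4). Otherwise $z_v^s>0$, and (3.4) gives

$$d(z_u,z_v)=y(v,s)-y(u,s)\le x_v^s-x_u^s+2\delta\le2\delta .$$

This proves (3.5). Since $b(e)\ge4\delta$, it follows that

$$[\,d(z_u,z_v)-b(e)\,]_+\le[\,y(u,s)-y(v,s)-b(e)\,]_+ .$$

The number in the right-hand bracket is the mean of the gains of the two arcs of $e$. So these arcs contribute at least $2c(e)[d(z_u,z_v)-b(e)]_+$ to $\Psi_b(\pi)$. Summing over $e$ proves the lemma. •

**Corollary 3.3.** *If $b$ is positive and $x$ is optimal for $b$, then $\pi_x$ is optimal for $b$ in the digraph of any frame of $x$.*

*Proof.* Take $\delta:=\frac14\min b$. By Lemma 3.2 and (3.3), every $\pi$ within $\delta$ of $\pi_x$ has $\Psi_b(\pi)\ge2F_b(x)=\Psi_b(\pi_x)$. A local minimum of the convex function $\Psi_b$ is a global one. •

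## 4. Strongly polynomial algorithm

Let $a+t$ denote the cost function $e\mapsto a(e)+t$, and put $K:=4N+1=8nk+1$. The algorithm maintains a number $t$ and a placement that is optimal for $a+t$, and it alternates two steps. The first reduces $t$ by a fixed factor.

**Statement 4.1** (scaling step). *Let $t>0$ and let $x$ be optimal for $a+t$. With one circulation computation one can find a placement that is optimal for $a+t'$, where $t':=(1-1/K)t$.*

*Proof.* Put $\Delta:=t/K$ and $\delta:=N\Delta$, so that $t'=t-\Delta=4\delta$. Let $D$ be the digraph of a frame of $x$. By Corollary 3.3, $\pi_x$ is optimal for $a+t$.

Compute a potential on $D$ that is optimal for $a+t'$. By Statement 2.1, we can replace it by an optimal one, $\pi''$, with $\|\pi''-\pi_x\|\le\delta$. Since $a+t'\ge4\delta$, Lemma 3.2 gives a placement $z$ with $2F_{a+t'}(z)\le\Psi_{a+t'}(\pi'')$. By Statement 3.1, $z$ is optimal for $a+t'$. •

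The second step lowers $t$ while keeping the frame and the optimal circulation, and stops at a number of a special form. Call a number *simple* if it equals $A/J$, where $J\in\{1,\dots,2n\}$ and $A$ is a sum of at most $2n$ terms of the form $\pm p$ or $\pm a(e)$, repetitions allowed.

**Statement 4.2** (sliding step). *Let $t>0$ and let $x$ be optimal for $a+t$. In $O(n^3(n+m))$ operations one can find $\tau\in[0,t]$, either zero or simple, and a placement $z$ that is optimal for $a+\tau$. Moreover, $z$ shares a frame with $x$, and $\pi_z$ is optimal for $a+\tau$ in the digraph of this frame.*

*Proof.* Fix a frame of $x$. Introduce variables $\tau$ and $r_v$ $(v\in VG)$, and consider the affine functions

$$2r_v,\qquad 2r_s-p,\qquad r_u-r_v,\qquad r_u\mp r_v-a(e)-\tau .$$

Here $v$ runs over the vertices, $s$ over the terminals and $e=(u,v)$ over the oriented edges. In the last function the sign is minus if $\ell(u)=\ell(v)$, and plus otherwise.

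Form a system $\Sigma$ of inequalities as follows. Each function that is nonnegative at the current point $(r_v=|x_v|,\ \tau=t)$ must remain nonnegative, and each function that is nonpositive there must remain nonpositive. So the current point solves $\Sigma$.

Let $(r,\tau)$ be any solution with $\tau\ge0$, and let $z_v$ be the point of $L_{\ell(v)}$ at distance $r_v$ from the center. Functions of the first three kinds remain nonnegative, so $z$ is a placement with the same frame. By (3.2), the gain of each arc is a fixed multiple of one of our functions. Hence an arc of positive (negative) gain for $\pi_z$ and $a+\tau$ also has positive (negative) gain for $\pi_x$ and $a+t$.

By Corollary 3.3, a minimum cost circulation for $a+t$ satisfies (2.3) with $\pi_x$. It therefore satisfies (2.3) with $\pi_z$ and $a+\tau$, and so $\pi_z$ is optimal for $a+\tau$. By (3.3) and Statement 3.1, $z$ is optimal for $a+\tau$ as well.

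It remains to find a solution of $\Sigma$ with the least $\tau\ge0$. Each inequality can be written as

$$\varepsilon r_u+\varepsilon' r_v\le\beta+j\tau,$$

where $\varepsilon,\varepsilon'\in\{+,-\}$, possibly $u=v$, $j\in\{0,\pm1\}$, and $\beta$ is $0$, $\pm p$ or $\pm a(e)$. Form a digraph $H$ on the $2n$ symbols $\pm v$. For each inequality it has the arcs $(-\varepsilon' v,\ \varepsilon u)$ and $(-\varepsilon u,\ \varepsilon' v)$, both of length $\beta+j\tau$.

Fix $\tau$. A solution $r$ gives node labels $q(\pm v):=\pm r_v$ that increase along each arc by at most its length. Conversely, any such labels $q$ give the solution $r_v:=\frac12(q(+v)-q(-v))$. Thus $\Sigma$ is solvable for $\tau$ if and only if $H$ has no negative cycle, and then shortest path distances provide a solution.

For $|J|\le2n$, consider the closed walks in $H$ with at most $2n$ arcs on which $\sum j=J$. Let $B_J$ be the least value of $\sum\beta$ on such a walk, or $\infty$ if there is none. The Bellman–Ford recursion, run from every node with the partial sum of $j$ as an additional state, finds all $B_J$ in $O(n^3(n+m))$ operations.

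There is no negative cycle if and only if $B_J+J\tau\ge0$ for all $J$. These inequalities hold at $\tau=t$, so those with $J\le0$ hold for every $\tau\le t$. The required value is therefore

$$\tau=\max\Bigl\{0,\ \max_{1\le J\le2n}(-B_J/J)\Bigr\},$$

which is zero or simple. •

**The algorithm for (1.2).**

1. Set $t:=p$. Place each terminal $s$ on $L_s$ at distance $p/2$ from the center, and place all other vertices at the center. This placement is optimal for $a+t$, since $F_{a+t}$ vanishes on it.
2. While $t>0$, make an *iteration*: a scaling step followed by a sliding step, each updating $t$ and the placement.
3. Compute an integral minimum cost circulation for the costs $a$ in the digraph of the last sliding step. Convert it into a multiflow as in Statement 3.1.

**Lemma 4.3.** *The algorithm makes $O(nkm\log^2(nm))$ iterations.*

*Proof.* Suppose that the first $M$ iterations end with positive values $t_1,\dots,t_M$. These numbers are simple, say $t_i=A_i/J_i$, so $t_i\le A_i\le2nt_i$. Also $t_{i+1}\le(1-1/K)t_i$. For $R:=\lceil K\ln(4n)\rceil$ we obtain

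$$A_{i+R}\le2n\,(1-1/K)^R\,t_i\le t_i/2\le A_i/2 .$$

Consider the $Q:=\lceil M/R\rceil$ positive numbers $A_1,A_{1+R},A_{1+2R},\dots$. Each exceeds the sum of all later ones, so their $2^Q$ subset sums are distinct. Each subset sum is an integer combination of the $m+1$ numbers $p$ and $a(e)$, with coefficients of absolute value at most $2nQ$. Hence

$$2^Q\le(4nQ+1)^{m+1}.$$

This gives $Q=O(m\log(nm))$, and $M\le RQ=O(nkm\log^2(nm))$. •

*Proof of Theorem 2.* The last sliding step ends with $\tau=0$ and a placement $z$ for which $\pi_z$ is optimal for $a$. By (3.3) and Statement 3.1, the algorithm returns a half-integral optimal solution to (1.2). The operation count follows from Statements 4.1 and 4.2 and Lemma 4.3.

The numbers do not grow from one iteration to the next. Indeed, after a sliding step $t$ is zero or simple, and each $r_v$ is half the difference of two path lengths in $H$. So all numbers have size polynomial in the input, and the algorithm is strongly polynomial.

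To solve (1.1), take $p:=2\sum_e a(e)c(e)+1$, and let $f$ be the half-integral solution found for (1.2). The result just proved, applied with zero costs and $p=1$, shows that some multiflow $f^*$ of maximum value is half-integral. If $v_f<v_{f^*}$, then $v_{f^*}-v_f\ge\frac12$, and

$$(pv_{f^*}-a_{f^*})-(pv_f-a_f)\ge p/2-a_{f^*}>0,$$

contrary to the optimality of $f$. So $f$ has maximum value. Since it maximizes $pv_f-a_f$, it has the least cost among all multiflows of that value. This proves Theorem 2, and with it Theorem 1. ••
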